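# Two Queries or 2d? The Query–Regret Trade-off in Zeroth-order Distributed Online Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Tang and Mei proposed two zeroth-order algorithms for distributed online optimization under Byzantine edge attacks, using 2 and $2d$ function values per round in dimension $d$. They observed a trade-off between sampling cost and dynamic regret. This paper determines that trade-off over all algorithms. We consider differentiable convex 1-Lipschitz losses on the unit ball, fixed in advance, whose minimizers have path length at most a known $P$. With $2\le k\le 2d$ exact values of the current loss per round, the minimax expected dynamic regret over $T$ rounds is
$$\min\Big\{T,\ \sqrt{dT(1+P)/k},\ (1+P)\,d^2/k^{3/2}\Big\}$$
up to powers of $\log(2dT)$. For a fixed minimizer and a long horizon, two queries therefore cost about $d^2$, and $2d$ queries cost about $\sqrt d$. The rate also holds under arbitrary Byzantine edge attacks, provided the trusted links are uniformly jointly connected and carry messages of unrestricted size, and the network parameters are treated as constants. The upper bound uses minimax duality and does not give an efficient algorithm.

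## 1 Introduction

### 1.1 Background and motivation

In distributed online convex optimization (DOCO), agents track the minimizer of a changing sum of private losses. Liu, Tang and Mei [1] study this problem when untrusted links may be corrupted and only function values are available. Their Algorithm 1 uses a randomized difference with two queries per round. Their Algorithm 2 uses coordinate differences with $2d$ queries. When the minimizer does not move, the two regret bounds for convex losses are $O(d^2\sqrt T)$ and $O(d\sqrt T)$, with the other parameters fixed.

From these bounds and their simulations, the authors infer a trade-off between sampling and convergence. They recommend the two-query scheme when samples are scarce, and they leave sharper regret bounds to future work.

A comparison of two upper bounds cannot show that a trade-off is unavoidable. One would also expect it to be mild, since $d$ directional derivatives usually do the work of one gradient. We show that this expectation fails for the benchmark of [1].

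### 1.2 Literature review

Multi-point feedback was introduced in [2]. With $k$ values per round, the standard rate for static regret is $\sqrt{dT/k}$ [3,4]. Dynamic regret bounds that grow as $\sqrt{T(1+P)}$ are known with gradients [5] and with two queries [6]. Yang et al. [7] obtain bounds linear in the path length of the minimizers, under smoothness and further conditions on the gradients.

Without smoothness, a common minimizer already removes the growth in $T$ if full gradients are observed. Cutting planes give regret $O(d\log T)$ [8]. The optimal order $\sqrt d$ was recently obtained for online inverse optimization [9,10], and for general convex losses by Sakaue [11]. These results concern a fixed comparator and use the entire gradient.

Minimizing one fixed function to accuracy of order $d^{-1/2}$ requires nearly $d^2$ exact values [12,13]. This gives regret $\tilde\Omega(d^{3/2}/k)$, the best earlier lower bound we know for our problem. It is the order one would get if $d/k$ rounds could replace one gradient.

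The closest technique is that of Rajaraman and Han [14] for noisy one-point bandits. They hide the minimizer near the graph of a Gaussian matrix and control the learner through posterior Fisher information. We borrow both ideas. Our function values are exact, so the masking comes from the changing losses, and our matrix is hidden in a covariance. The resulting instance resembles learning from partially observed attributes [15].

Our upper bound uses the information-ratio and duality method of [16,17] and outlier removal as in [18]. One decoding step is inspired by the Dantzig selector [19].

**Table 1.** Regret for a fixed minimizer and a long horizon.

| Reference | Feedback per round | Lower bound | Upper bound |
|---|---|---|---|
| [1] | 2 or $2d$ values | – | $O(d^2\sqrt T)$ or $O(d\sqrt T)$ |
| [3,4] | $k$ values | – | $\tilde O(\sqrt{dT/k})$ |
| [11] | gradient | $\Omega(\sqrt d)$ | $O(\sqrt d)$ |
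| from [12,13] | $k$ values | $\tilde\Omega(d^{3/2}/k)$ | – |
| **This work** | $k$ values, in one batch | $\Omega(d^2/k^{3/2})$ | $\tilde O(d^2/k^{3/2})$ |

### 1.3 Contributions

The following results hold for convex Lipschitz losses on the ball and $2\le k\le2d$.

a) We construct smooth losses that force regret $\Omega((1+P)d^2/k^{3/2})$ once $T\ge(1+P)d^3/k^2$. If the queries within a round are chosen sequentially, the bound loses at most a factor $O(\sqrt{\log 2d})$.

b) We prove an upper bound that matches, up to logarithms, for all $d$, $k$, $T$ and known $P$. Hence the $\sqrt T$ growth in the convex bounds of [1] is necessary for $d/k\le T/(1+P)\le d^3/k^2$, and can be removed for larger $T$.

c) We show that, over long horizons, spreading queries evenly is suboptimal. Spending the same average budget on occasional full gradients lowers the regret by a factor of about $\sqrt{d/k}$.

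Section 2 gives the model and the two constructions. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

*Notation.* $\mathbb B$ is the Euclidean unit ball, $\|x\|_M^2=x^\top Mx$, and $\|\cdot\|_F$ is the Frobenius norm. $I(\cdot\,;\cdot)$ denotes mutual information. The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$ if $a\le C\log^C(2dT)\,b$.

## 2 Preliminaries, Problem Formulation and Constructions

### 2.1 Preliminaries: zeroth-order DOCO with trusted edges

In round $t$, each agent $i\in\{1,\dots,n\}$ chooses $x_t^i\in\mathbb B$. It then evaluates its current loss $f_t^i$ at $k$ points of $\mathbb B$. The queries form a *batch* if all $k$ points are chosen before any answer is seen, as in both algorithms of [1]. Otherwise they are *sequential*. With $f_t=\sum_if_t^i$, the dynamic regret is
$$\mathrm{regret}_T^{D,i}=\sum_{t=1}^T\big(f_t(x_t^i)-f_t(x_t^*)\big),\qquad x_t^*\in\arg\min_{\mathbb B}f_t .$$

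**Assumption 1.** The losses are fixed in advance. Each $f_t^i$ is convex and differentiable, with $\|\nabla f_t^i\|\le1$ on $\mathbb B$. Some choice of minimizers satisfies $\sum_{t<T}\|x_{t+1}^*-x_t^*\|\le P$.

**Assumption 2.** The agents know which incoming edges are trusted, and these edges deliver messages unaltered. The trusted edges of any $B_0$ consecutive rounds form a strongly connected graph. Messages on other edges may be altered arbitrarily.

### 2.2 Problem formulation

The trade-off already appears with one agent. For $n=1$, let $\mathcal R_k(T,P)$ be the infimum, over randomized algorithms with batch queries, of the worst expected regret under Assumption 1. The algorithm may know $T$ and $P$. Define $\mathcal R_k^{\rm seq}(T,P)\le\mathcal R_k(T,P)$ in the same way for sequential queries. Throughout, $2\le k\le 2d$. For $\kappa>0$, put
$$\Phi(\kappa)=\min\Big\{T,\ \sqrt{\frac{dT(1+P)}k},\ \frac{(1+P)d^2}{k\sqrt\kappa}\Big\}.$$

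### 2.3 The hard instance

Let $m=\lfloor d/2\rfloor$, and ignore the last coordinate if $d$ is odd. Draw $A\in\mathbb R^{m\times m}$ and $w,\xi_t,\zeta_t\in\mathbb R^m$ with independent $N(0,1)$ entries. For $0<\epsilon\le1$ and $\tau=\epsilon/12$, set
$$\Gamma_t=\big(\xi_t,\ m^{-1/2}A^\top\xi_t+\tau\zeta_t-\epsilon w\big),\qquad f_t(x)=\varphi_{\epsilon/400}\Big(\frac\epsilon{200}+\frac{\langle\Gamma_t,x\rangle}{10\sqrt m}\Big).\tag{1}$$
Here $\varphi_\eta$ is a smooth hinge. It vanishes on $(-\infty,0]$ and satisfies $0\le\varphi_\eta'\le1$, $0\le\varphi_\eta''\le C/\eta$ and $\varphi_\eta(u)\ge u-\eta$.

With high probability, a multiple of $(-Aw/\sqrt m,\,w)$ minimizes all these losses. The small drift $\epsilon w$ is masked by $\xi_t$, except along the unknown subspace $\{(-Ay/\sqrt m,\,y):y\in\mathbb R^m\}$.

### 2.4 Strategy design

Put $q=\min\{k-1,d\}$ and $\theta=q/d\ge k/(2d)$. Let $\delta$ be the largest power of two below $(C_0dT)^{-2}$, where $C_0$ is a large constant. Put $\ell=\ln(1/\delta)$ and $\mathcal S=\{1,\frac12,\frac14,\dots,\delta^2\}$.

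We first work in an *ideal game*. The learner plays $x_t$ in a fixed finite $\delta$-net of $(1-2\delta)\mathbb B$. It chooses $U_t\in\mathbb R^{d\times q}$ and observes $U_t^\top g_t$, where
$$g_t=-\tfrac12\big(\nabla f_t(x_t+\delta v_t)+\delta v_t'\big).\tag{2}$$
The vectors $v_t,v_t'$ are unobserved, independent and uniform on $\mathbb B$. Appendix F simulates this game with $q+1$ function values.

Consider one round. Let $(g,e)$ be a random pair in $\mathbb B\times\mathbb B$, where $e$ is finitely supported and $\mathbb Ee=0$. Let $b$ be independent and uniform on $[0,1)^d$. For $s\in\mathcal S$, let $c_s$ be the centre of the cell of the grid $b+s\mathbb Z^d$ that contains $e$.

An *experiment* consists of a scale $s$ and an independent random matrix $U$ with at most $q$ columns. Its observation is $O=(U,U^\top g)$, and its *value* is $s\,I(b,c_s;O)$. Appendices D and E specify a finite list of experiments from the law of $e$. Let $\mathcal I$ be the largest value in that list.

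> **Framework 1** (strategy for a finitely supported prior on loss sequences). In round $t$:
> 1. Compute the posterior mean $\bar x_t$ of $x_t^*$, and play a net point $x_t$ within $3\delta$ of it.
> 2. Form the posterior law of $(g,e)=(g_t,(x_t^*-\bar x_t)/2)$.
> 3. Run the listed experiment of largest value, and update the posterior.

## 3 Lower and Upper Bounds on the Regret

### 3.1 Theoretical analysis for the hard instance

The first lemma shows that the drift stays hidden for about $m^3/k^2$ rounds.

**Lemma 1.** There are absolute constants $c_0,c_1\in(0,1)$ and $C_1$ with the following property. Let $2\le k\le c_0m$. Put $\kappa=k+1$ for batch queries and $\kappa=C_1(k+\ln m)$ for sequential queries. Let
$$1\le N\le \frac{c_1m^3}{k\kappa},\qquad \epsilon=c_1\min\Big\{1,\sqrt{\frac m{kN}}\Big\}.$$
Then every algorithm run on (1) satisfies $\mathbb E\langle w,y_t\rangle\le\sqrt m/80$ for $t\le N$, where $y_t\in\mathbb R^m$ is the second block of $x_t$.

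*Proof:* See Appendix B.

**Theorem 1 (Lower bound).** For all $d,T\ge1$, $P\ge0$ and $2\le k\le2d$,
$$\mathcal R_k(T,P)\ge c\,\Phi(k),\qquad \mathcal R_k^{\rm seq}(T,P)\ge c\,\Phi(k+\ln d).$$
Both bounds hold for infinitely differentiable losses whose Hessians have norm at most $Cd$.

*Proof:* See Appendix C.

**Remark 1 (The exponent).** A heuristic count explains the rate. A round shows $k^2$ entries of a sample covariance, each with signal-to-noise ratio $1/d$. Learning the $d^2$ entries of $A$ then takes $N\approx d^3/k^2$ rounds. Until then the usual regret $\sqrt{dN/k}\approx d^2/k^{3/2}$ accrues. The proof must also exclude a learner that finds part of the hidden subspace and uses it to learn the rest faster.

### 3.2 Theoretical analysis for Framework 1

In the one-round setting, put $z=\langle g,e\rangle$. Let $\mathbb E'$ denote expectation when $g$ and $e$ are made independent with the same marginals. Define
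$$r=\mathbb E|z|,\qquad\omega=\mathbb E'|z| .$$
Lemma 2 bounds the regret by a small multiple of $\omega$ plus information. Lemma 3 says that if $\omega$ is much larger than $r$, then some experiment is informative.

**Lemma 2.** For every $\alpha\in[\delta,1]$,
$$\mathbb Ez\le\alpha\omega+C\ell^3\Big(\frac{\mathcal I}{\alpha\theta}+\delta\Big).$$

*Proof:* See Appendix D.

**Lemma 3.** $\ \omega\le C\ell^C\big(\theta^{-1/2}(r+\delta)+\theta^{-2}\mathcal I\big)$.

*Proof:* See Appendix E.

**Theorem 2 (Upper bound).** For all $d,T\ge1$, $P\ge0$ and $2\le k\le2d$, we have $\mathcal R_k(T,P)\lesssim\Phi(k)$.

*Proof:* See Appendix F.

**Corollary 1 (Byzantine edge attacks).** Consider $n$ agents under Assumptions 1–2, each making $k$ queries per round.

i) The lower bounds of Theorem 1 apply to the worst-case expected regret of every agent, even if no edge is attacked.

ii) Suppose that the agents know $n,B_0,T,P$ and that message size is unrestricted. Then some algorithm with batch queries keeps all decisions equal and achieves $\mathbb E\,\mathrm{regret}_T^{D,i}\lesssim n^2B_0\,\Phi(k)$ under every attack.

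*Proof:* See Appendix G.

### 3.3 Comparison between the two sampling schemes

Let $T\ge(1+P)d^3$. With the budget of Algorithm 1 in [1], the best possible regret is $\tilde\Theta((1+P)d^2)$. With the budget of Algorithm 2, it is $\tilde\Theta((1+P)\sqrt d)$. A factor $d$ in queries thus gains a factor $d^{3/2}$ in regret. This suggests saving queries for occasional full gradients.

**Corollary 2 (Pooled queries).** Let $n=1$ and $2\le k\le d+1$, and let Assumption 1 hold. Some algorithm makes $d+1$ queries with probability $k/(d+1)$ in each round, makes none otherwise, and has expected regret $\lesssim(1+P)d^{3/2}/k$.

*Proof:* See Appendix G.

For a fixed minimizer and $T\ge d^3$, two queries per round *on average* give regret $\tilde O(d^{3/2})$. Two batch queries in *every* round force regret $\Omega(d^2)$.

## 4 Conclusion

We determined, up to logarithms, how dynamic regret against the per-round minimizers depends on the dimension, the query budget, the horizon and the path length, for convex Lipschitz losses on the ball. We did not obtain an efficient algorithm, adaptation to unknown $P$, or the sharp dependence on $n$ and $B_0$. The corresponding trade-off for strongly convex losses is also not addressed here.

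## Appendix A. Commonly used results

We use standard Gaussian and Bernstein concentration bounds [20]. Symbols introduced in an appendix are local to it.

In Appendices D and E, a quantity is *negligible* if it is $O(\delta^{10})$. An event holds *with high probability* (w.h.p.) if its complement has negligible probability. Negligible terms are multiplied by at most $\delta^{-8}$ in total. We omit them from intermediate inequalities and absorb them in the final $\delta$ terms.

Fix an experiment, and write $I=I(b,c_s;O)\le\mathcal I/s$. For a function $\phi$ of $(b,c_s,O)$, the Donsker–Varadhan inequality states that
$$\mathbb E\phi\le I+\ln\mathbb E'\exp(\phi).\tag{A.1}$$
Apply it to $-\lambda\phi$ and to $\phi$, using $\exp(x)\le1+x+x^2$ for $x\le1$. This gives
$$\mathbb E'\phi\le\mathbb E\phi+I/\lambda+\lambda\mathbb E'\phi^2\qquad(\phi\ge-1,\ 0<\lambda\le1),\tag{A.2}$$
$$\mathbb E'\phi\le2\mathbb E\phi+4I,\qquad\mathbb E\phi\le2\mathbb E'\phi+I\qquad(0\le\phi\le1).\tag{A.3}$$

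Under both laws, $c_s-e$ is uniform on $[-s/2,s/2]^d$ and independent of $(g,e)$. Hence, for every $a$,
$$\mathbb E\exp\langle a,c_s-e\rangle\le\exp(s^2\|a\|^2/8).\tag{A.4}$$
In particular, $\zeta=\langle g,c_s-e\rangle$ is centred given $(g,e)$, and $|\zeta|\le Cs\sqrt\ell$ w.h.p.

## Appendix B. Proof of Lemma 1

Put $K=7\cdot80^2$. Choose $c_1$ small in terms of $K$, and then $c_0$ small in terms of $c_1$. Thus $m$ is large and $\tau\ge c_1/(12m)\ge m^{-2}$. Fix the random seed of the algorithm.

**Step 1: likelihoods.** Apply Gram–Schmidt to the query points of round $t$, padding if necessary. This gives a matrix $Q=\binom XY$ with $k$ orthonormal columns, where $X,Y\in\mathbb R^{m\times k}$. The vector $o_t=Q^\top\Gamma_t$ determines all the answers. Put
$$B=X+m^{-1/2}AY,\qquad G=B^\top B+\tau^2Y^\top Y\succ0 .$$
The likelihood $p_t(A,w)$ of the round is the density of $N(-\epsilon Y^\top w,G)$ at $o_t$. This also holds for sequential queries, with $Q$ evaluated along the observed answers, as one sees by multiplying conditional densities. Define the scores
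$$S_t=-A+\sum_{u\le t}\nabla_A\ln p_u,\qquad V_t=\sum_{u\le t}\nabla_w\ln p_u .$$

**Step 2: disclosures.** For the analysis we enlarge the history $\mathcal F$. We maintain an orthogonal projector $\Pi$ on $\mathbb R^m$, initially the identity. After round $t$, repeat the following for as long as possible:

- Choose, as a function of the history, a unit vector $v\in\operatorname{range}\Pi$ with $\mathbb E[\|S_tv\|^2\mid\mathcal F]>Km$.
- Add $(Av,\langle w,v\rangle)$ to the history, and replace $\Pi$ by $\Pi-vv^\top$.

Denote the results by $\mathcal F_t$ and $\Pi_t$. Then
$$\mathbb E[\Pi_tS_t^\top S_t\Pi_t\mid\mathcal F_t]\preceq Km\,I.\tag{B.1}$$
Put $D_t=\mathbb E\|S_t(\Pi_{t-1}-\Pi_t)\|_F^2$. The expected number of disclosures after round $t$ is at most $D_t/(Km)$.

Every choice above is a function of the preceding history. By induction, at each stage the posterior is supported on the affine space where $A(I-\Pi)$ and $(I-\Pi)w$ take their disclosed values. Its density there is proportional to the Gaussian prior times the likelihoods.

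Since $\|G^{-1}\|$ grows polynomially in $\|A\|$, we may integrate by parts on this space. Let $\Psi=\Psi\Pi$ be a smooth matrix field and $\psi$ a smooth function, both of polynomial growth together with their derivatives. For $v\in\operatorname{range}\Pi$ and the current scores $S,V$,
$$\mathbb E[\operatorname{div}_A\Psi+\langle\Psi,S\rangle\mid\mathcal F]=0,\qquad\mathbb E[\psi\,\langle w-V,v\rangle\mid\mathcal F]=\mathbb E[\langle\nabla_w\psi,v\rangle\mid\mathcal F].\tag{B.2}$$

**Step 3: the scores of one round.** Write $G=R^\top R$ with $R$ upper triangular, and put $z=R^{-\top}(o_t+\epsilon Y^\top w)$. Given $(A,w,\mathcal F_{t-1})$, the entries of $z$ are the standardized innovations of the answers. They are therefore independent $N(0,1)$ variables. Put
$$W=\Pi_{t-1}YR^{-1},\qquad F_t=\|W\|_F^2=\operatorname{tr}(G^{-1}Y^\top\Pi_{t-1}Y).$$
Differentiation gives
$$(\nabla_A\ln p_t)\Pi_{t-1}=m^{-1/2}BR^{-1}(zz^\top-I)W^\top,\qquad\Pi_{t-1}\nabla_w\ln p_t=-\epsilon Wz .$$
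The $j$-th columns of $W$ and $BR^{-1}$ depend on $z$ only through $z_1,\dots,z_{j-1}$. So both expressions have conditional mean zero, and $\mathbb E\|Wz\|^2=\mathbb EF_t$. We also have $\|BR^{-1}\|\le1$, $\|W\|\le1/\tau$ and
$$\|(zz^\top-I)W^\top\|_F^2=(\|z\|^2-2)\|Wz\|^2+F_t .$$
For batch queries, the mean of this quantity is $(k+1)\mathbb EF_t$. For sequential queries, the mean is at most $\kappa\mathbb EF_t+\tau^{-2}\mathbb E[\|z\|^4;\|z\|^2>\kappa]$, and the last term is at most 1 if $C_1$ is large. In both cases,
$$\mathbb E\|(\nabla_A\ln p_t)\Pi_{t-1}\|_F^2\le\frac{\kappa\mathbb EF_t+1}m,\qquad\mathbb E\|\Pi_{t-1}\nabla_w\ln p_t\|^2=\epsilon^2\mathbb EF_t.\tag{B.3}$$

**Step 4: a Hardy-type inequality.** Condition on $(\mathcal F_{t-1},o_t)$, which fixes $Q$. Consider the field $\Psi=BG^{-1}Y^\top\Pi_{t-1}$. It satisfies $\|\Psi\|_F^2\le F_t$. From $dB=m^{-1/2}(dA)Y$ and $dG=(dB)^\top B+B^\top dB$, we obtain
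$$\sqrt m\operatorname{div}_A\Psi=mF_t-\operatorname{tr}(BG^{-1}B^\top)F_t-\|\Psi\|_F^2\ge(m-k-1)F_t\ge\tfrac m2F_t .$$
Let $J$ be the orthogonal projector onto the range of $\Pi_{t-1}Y$. It has rank at most $k$, and $\Psi=\Psi J$. By (B.2) and Cauchy–Schwarz,
$$\mathbb EF_t\le\frac4m\,\mathbb E\|S_tJ\|_F^2 .$$
Split $J=\Pi_tJ+(\Pi_{t-1}-\Pi_t)J$. Since $J$ is $\mathcal F_t$-measurable, (B.1) yields
$$\mathbb EF_t\le8Kk+8D_t/m.\tag{B.4}$$

**Step 5: few directions are disclosed.** Let $a_t=\mathbb E\|S_t\Pi_t\|_F^2$, so that $a_0=m^2$. The score increments are conditionally centred. Hence (B.3), (B.4) and $16\kappa\le m^2$ give
$$a_t+D_t\le a_{t-1}+9Kk\kappa/m+D_t/2 .$$
Summing gives $\sum_{t\le N}D_t\le(2+18Kc_1)m^2\le3m^2$. The expected total number of disclosures is therefore at most $3m/K$. By (B.4), we also have
$$\epsilon^2\sum_{t\le N}\mathbb EF_t\le\epsilon^2(8KkN+24m)\le c_1^2(8K+24)m\le m/K .$$

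**Step 6: the drift stays hidden.** Consider the potential
$$\Xi=\mathbb E\big[\|(I-\Pi)w\|^2+\|\Pi V\|^2\big],$$
which starts at zero. By (B.3), the answers of round $t$ increase it by $\epsilon^2\mathbb EF_t$.

Just before a disclosure in direction $v$, apply (B.2) with $\psi=\langle w,v\rangle$. With the inequality $2xy\le x^2+y^2$, this gives
$$\mathbb E[\langle w,v\rangle^2\mid\mathcal F]\le2+\mathbb E[\langle V,v\rangle^2\mid\mathcal F].$$
So each disclosure adds at most 2 in conditional expectation. By Step 5, $\Xi\le7m/K$ throughout.

Finally, $y_t$ is $\mathcal F_{t-1}$-measurable and $\|y_t\|\le1$. Applying (B.2) with $\psi=1$ gives
$$\mathbb E\langle w,y_t\rangle=\mathbb E\langle(I-\Pi_{t-1})w+\Pi_{t-1}V_{t-1},\,y_t\rangle\le\sqrt{7m/K}=\sqrt m/80.\qquad\square$$

## Appendix C. Proof of Theorem 1

First let $P=0$. In both cases below, the losses after round $N$ are zero.

*Case $k>c_0m$.* Take $N=\min\{T,d\}$ and independent uniform signs $\sigma_t$. Let $f_t(x)=\varphi_\eta(N^{-1/2}-\sigma_tx[t])$ with $\eta=1/(2\sqrt N)$. All these losses vanish at the unit vector with coordinates $\sigma_t/\sqrt N$. Since $x_t$ is independent of $\sigma_t$, the expected regret is at least $\sqrt N/2$. This suffices, because $k\ge cd$.

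*Case $k\le c_0m$.* Use (1) with $N=\min\{T,\lfloor c_1m^3/(k\kappa)\rfloor\}$ and with $\kappa,\epsilon$ from Lemma 1. Since $\mathbb E[\Gamma_t\mid A,w,x_t]=(0,-\epsilon w)$,
$$\mathbb Ef_t(x_t)\ge\frac\epsilon{400}-\frac{\epsilon\,\mathbb E\langle w,y_t\rangle}{10\sqrt m}\ge\frac\epsilon{800}.$$

Let $\mathcal G$ be the event that $\|A\|\le3\sqrt m$, $m/2\le\|w\|^2\le2m$, and $\|\xi_t\|,\|\zeta_t\|\le2\sqrt m$ for all $t\le N$. Then $\mathbb P(\mathcal G^c)\le Cm^3\exp(-cm)$.

On $\mathcal G$ we have $\|\Gamma_t\|\le10\sqrt m$, and the point $x^*=(-Aw/\sqrt m,\,w)/(5\sqrt m)$ lies in $\mathbb B$. Moreover,
$$\frac{\langle\Gamma_t,x^*\rangle}{10\sqrt m}=\frac{\tau\langle\zeta_t,w\rangle-\epsilon\|w\|^2}{50m}\le-\frac\epsilon{200}.$$
Hence $f_t(x^*)=0=\min f_t$ for all $t$, and Assumption 1 holds on $\mathcal G$.

Since $\mathbb Ef_t(x_t)^2\le C$, $\epsilon\ge c_1/m$ and $m$ is large, Cauchy–Schwarz gives $\mathbb E[f_t(x_t);\mathcal G^c]\le\epsilon/1600$. Under the prior conditioned on $\mathcal G$, the expected regret is therefore at least
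$$\frac{\epsilon N}{1600}\ge c\min\Big\{T,\ \sqrt{\frac{dT}k},\ \frac{d^2}{k\sqrt\kappa}\Big\}.$$
In both cases the Hessian bound follows from $\varphi_\eta''\le C/\eta$.

For general $P$, concatenate $J=\min\{T,1+\lfloor P/2\rfloor\}$ independent instances of length $\lfloor T/J\rfloor$, and pad with zero losses. The minimizer moves by at most $2(J-1)\le P$ in total. Earlier blocks act only as a random seed for later ones, so the $J$ lower bounds add. $\square$

## Appendix D. Proof of Lemma 2

Put $m_s=\mathbb E[e\mid b,c_s]$. Let $\Delta_1=m_1$, and let $\Delta_s=m_s-m_{2s}$ for $s<1$. The grids are nested, so $\Delta_s$ is a centred function of $(b,c_s)$. Also $\|e-\sum_s\Delta_s\|\le\sqrt d\,\delta^2\le\delta$.

By Jensen's inequality, (A.4) also holds for $c_s-m_s=\mathbb E[c_s-e\mid b,c_s]$. Thus, for fixed $a$, the variable $\langle a,\Delta_s\rangle$ is sub-Gaussian with parameter $Cs\|a\|$. For $s=1$ this follows from $\|m_1\|\le1$.

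Jensen's inequality also gives $\mathbb E|\langle a,\Delta_s\rangle|\le2\mathbb E|\langle a,e\rangle|$. Put $M_s=\mathbb E\Delta_s\Delta_s^\top$. Truncating at $Cs\sqrt\ell$, we obtain
$$\mathbb E\,g^\top M_sg\le Cs\sqrt\ell\,\omega .$$

The experiment at scale $s$ measures $g$ along a uniformly random $q$-subset of an orthonormal eigenbasis of $M_s$. Let $\hat g$ be $\theta^{-1}$ times the projection of $g$ onto the chosen vectors. Given $g$, this estimate is unbiased and has norm at most $1/\theta$. Because the basis diagonalizes $M_s$, the conditional mean of $\hat g^\top M_s\hat g$ is $\theta^{-1}g^\top M_sg$.

Take $\phi=\lambda\langle\hat g,\Delta_s\rangle$ with $\lambda=c\alpha\theta/(s\ell^{3/2})$. Under $\mathbb E'$ and given $\hat g$, it is centred and sub-Gaussian with parameter $Cc\,\ell^{-3/2}$. So $\mathbb E'[\exp(\phi);\phi>1]$ is negligible, and $\ln\mathbb E'\exp(\phi)\le\mathbb E'\phi^2$. By (A.1),
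$$\mathbb E\langle g,\Delta_s\rangle\le\frac I\lambda+\frac{C\lambda s\sqrt\ell\,\omega}\theta\le\frac{\ell^{3/2}\mathcal I}{c\alpha\theta}+\frac{Cc\,\alpha\omega}\ell .$$
Sum over the $O(\ell)$ scales, and take $c$ small. $\square$

## Appendix E. Proof of Lemma 3

In this appendix, $\lesssim$ hides a factor $C\ell^C$.

### E.1 Splitting the support

Let $\nu$ be the law of $e$. For a subset $S$ of its support, put $M(S)=\delta^2I+\sum_{e\in S}\nu(e)ee^\top$. Choose $S$ to maximize
$$\nu(S)-\frac{\ln\det M(S)}{6d\ell}.$$
The log-determinant varies by at most $3d\ell$, so $\nu(S)\ge1/2$. Deleting a point $e$ lowers the log-determinant by at least $\nu(e)\|e\|_{M(S)^{-1}}^2$. By maximality, $\|e\|^2_{M(S)^{-1}}\le6d\ell$ on $S$.

Repeat with the conditional law on the complement. This yields $O(\ell)$ pieces and a remainder of mass at most $\delta$.

Fix one piece $S$, with mass $\pi$ and conditional law $p$. Write $\mathbb E_p$ for the average over $e\sim p$ with $g$ held fixed. It suffices to prove
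$$\pi\,\mathbb E\,\mathbb E_p|z|\lesssim\theta^{-1/2}(r+\delta)+\theta^{-2}\mathcal I.\tag{E.1}$$

Put $M=\delta^2I+\mathbb E_pee^\top$, so that $\|e\|_{M^{-1}}^2\le6d\ell$ on $S$. At scale $s$, put
$$\Sigma=M+s^2I,\qquad w=\mathbb P(e\in S\mid b,c_s),\qquad\Lambda=13d\ell .$$
If $w>0$, the cell meets $S$, and therefore $\|c_s\|_{\Sigma^{-1}}^2\le\Lambda$. Under $\mathbb E'$, a factor $w$ multiplying a function of $(b,c_s,g,U)$ may be replaced by $\mathbf 1\{e\in S\}$.

### E.2 Few measurements: $q<C\ell^2$

Here one measurement suffices. For $s\in\mathcal S$ with $s\ge\delta$, draw $\xi\sim N(0,\Sigma)$ and observe $o=\langle g,\xi\rangle$. With a large constant $C_2$, put
$$a=\|g\|_\Sigma\le2,\qquad t_s=C_2\ell s,\qquad\gamma=\mathbb P(|o|>t_s\mid g),\qquad\mu=\pi\,\mathbb E\gamma .$$
Define
$$\psi(o)=\min\Big\{1,\frac{\ln_+(|o|/t_s)}{3\ell}\Big\},\qquad\phi=\frac{w\,\psi(o)}\Lambda\Big(\langle\xi,\Sigma^{-1}c_s\rangle^2-\|c_s\|_{\Sigma^{-1}}^2\Big)\ge-1 .$$

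Condition on $(g,b,c_s)$. Given $o$, the bracket has mean $a^{-2}\langle g,c_s\rangle^2(o^2/a^2-1)$. Gaussian integration by parts gives
$$\mathbb E[\psi(o)(o^2/a^2-1)]=\mathbb E[o\,\psi'(o)]=\gamma/(3\ell),$$
since $\psi$ reaches its cap with negligible probability. So the conditional mean of $3\ell\phi$ is $w\gamma x^2$, where $x^2=\langle g,c_s\rangle^2/(\Lambda a^2)$, and $x^2\le1$ when $w>0$. The bracket is $O(\Lambda\ell)$ w.h.p., so $\mathbb E'\phi^2\le C\ell^2\mu$.

For any constant $C_3$, a large enough $C_2$ makes $\gamma$ negligible unless $a\ge C_3s\sqrt\ell$. Take $C_3$ large. In that case $\mathbb E_pz^2\ge a^2-2s^2\ge a^2/2$, and $\zeta^2\le a^2/32$ w.h.p. Since $\langle g,c_s\rangle=z+\zeta$,
$$\min\{1,x^2\}\le\frac{2|z|}{s\sqrt\Lambda}+\frac1{16\Lambda}.$$
By (A.3), $\mathbb E[w\gamma]\le2\mu+I$. Therefore
$$3\ell\,\mathbb E'\phi\ge\frac\mu{2\Lambda},\qquad3\ell\,\mathbb E\phi\le\frac{2r}{s\sqrt\Lambda}+\frac{2\mu+I}{16\Lambda}.$$
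Now (A.2) with $\lambda=c/(\Lambda\ell^3)$ gives $s\mu\lesssim\sqrt d\,r+d^2\mathcal I$.

We have $\mu\ge0.3\,\pi\,\mathbb P(\|g\|_M\ge t_s)$ and $\mathbb E_p|z|\le\|g\|_M$. Summing over $s$ yields
$$\pi\,\mathbb E\,\mathbb E_p|z|\lesssim\sqrt d\,r+d^2\mathcal I+\delta .$$
This proves (E.1), because $d\le C\ell^2/\theta$.

### E.3 Many measurements: $q\ge C\ell^2$

Split the measurements into $C\ell$ independent groups of size $q_0\asymp q/\ell$, where $q_0\ge C\ell$. Let $\beta$ be a power of 4 of order $cq_0/(\Lambda\ell)$, with $c$ small. Then $\beta\asymp\theta/\ell^3$ and $\delta\le\beta\le1$.

Given a current estimate $\bar g$, a group $\xi_1,\dots,\xi_{q_0}\sim N(0,\Sigma)$ gives the unbiased estimate
$$\hat g=\bar g+\frac1{q_0}\sum_i\langle\xi_i,g-\bar g\rangle\,\Sigma^{-1}\xi_i .$$
The directions $\xi_i$ do not depend on $\bar g$, so all groups can be queried in one batch.

For fixed $y$, the error $\langle\hat g-g,y\rangle$ is an average of independent centred variables. Their subexponential norm is at most $C\|g-\bar g\|_\Sigma\|y\|_{\Sigma^{-1}}$. By Bernstein's inequality, for any $u>0$,
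$$\|g-\bar g\|_\Sigma^2\le300\beta u^2,\quad\|y\|^2_{\Sigma^{-1}}\le\Lambda\quad\Longrightarrow\quad\|\langle\hat g-g,y\rangle\|_{L^\ell}\le\eta u.\tag{E.2}$$
The constant $\eta$ can be made as small as needed through $c$. The error is then at most $u/8$ w.h.p., and its tail beyond $u/8$ has negligible mean in units of $u$. The same statements hold with $M$ in place of $\Sigma$.

**Step 1: a preliminary estimate of $g$.** Put $h(x)=\min\{x^2,|x|\}$ and $H_\rho(a)=\mathbb E_ph(\langle a,e\rangle/\rho)$. Start with $\bar g=0$ and $\rho=\beta^{-1/2}$. While $\rho>\rho_0:=\delta\beta^{-1/2}$, do the following.

1. Compute $\hat g$ from a fresh group with covariance $M$.
2. Let $a$ minimize $\|\langle a-\hat g,\cdot\rangle\|_{L^\ell(p)}$ over $\{a\in\mathbb B:H_\rho(a)\le\beta\}$.
3. Estimate $\|g-a\|_M^2$ by the average of $\langle\xi_i,g-a\rangle^2$ over another such group. This is correct within a factor 2 w.h.p.
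4. If the estimate exceeds $26\beta\rho^2$, stop. Otherwise set $\bar g=a$ and halve $\rho$.

We claim that, for each $g$, the output satisfies w.h.p.
$$\|g-\bar g\|_M^2\le208\beta\rho^2,\qquad\text{and}\qquad H_\rho(g)>\beta\ \text{ unless }\rho=\rho_0.\tag{E.3}$$

The first inequality holds initially, and the acceptance rule preserves it.

For the second, suppose that $H_\rho(g)\le\beta$ in some iteration. Then $g$ is feasible in item 2. By (E.2) and Markov's inequality, $\|\langle\hat g-g,\cdot\rangle\|_{L^\ell(p)}\le\rho/6$ w.h.p. Hence $f=\langle g-a,\cdot\rangle/\rho$ satisfies $\|f\|_{L^\ell(p)}\le1/3$. Using $h(x+y)\le4h(x)+4h(y)$ and $f^2\le h(f)+|f|^\ell$, we get
$$\mathbb E_pf^2\le8\beta+3^{-\ell}\le9\beta .$$
So $\|g-a\|_M^2\le9\beta\rho^2+4\delta^2\le13\beta\rho^2$, and the iteration does not stop. This proves (E.3).

For the output $\rho$, write $H=H_\rho(g)=B+\tau/\rho$, where
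$$B=\mathbb E_p[z^2/\rho^2;\,|z|\le\rho],\qquad\tau=\mathbb E_p[\,|z|;\,|z|>\rho].$$

**Step 2: the experiments.** There is one experiment for each power of two $u\in[\rho_0,\beta^{-1/2}]$. Its scale $s\in\mathcal S$ has order $u\sqrt{\beta/\ell}$, and is small enough that $|\zeta|\le u\sqrt\beta/8$ w.h.p. Thus
$$uI\lesssim\beta^{-1/2}\mathcal I.\tag{E.4}$$
The experiment runs Step 1, and then computes three independent estimates $\hat g_0,\hat g_1,\hat g_2$ with covariance $\Sigma$. Put
$$Z_j=\langle\hat g_j,c_s\rangle/u,\qquad x=\langle g,c_s\rangle/u=(z+\zeta)/u .$$
When $\rho\le u$ and $w>0$, (E.3) shows that (E.2) applies. So $|Z_j-x|\le1/8$ w.h.p.

**Step 3: large values of $z$.** Take $\phi=w\,\mathbf 1\{\rho\le u,\ |Z_0|>1/2\}$. On $\{\rho\le u,\ w>0\}$, w.h.p. $|z|>u$ implies $|Z_0|>1/2$, which in turn implies $|z|>u/4$. By (A.3) and Markov's inequality,
$$u\,\mathbb P'(e\in S,\ \rho\le u<|z|)\le8r+4uI .$$
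Summing over $u$ and using (E.4) gives
$$\pi\,\mathbb E\tau\lesssim r+\beta^{-1/2}\mathcal I.\tag{E.5}$$

**Step 4: small values of $z$.** Let $u>\rho_0$, $W=\mathbf 1\{\rho=u\}$ and $\mu=\pi\,\mathbb EW$. Write $[\cdot]$ for clipping to $[-3,3]$, and take
$$\phi=\tfrac19\,wW\,\mathbf 1\{|Z_0|\le2\}\,[Z_1]\,[Z_2].$$
Then $|\phi|\le wW$, so $\mathbb E'\phi^2\le\mu$.

Average over the last three groups, which are independent. The indicator is 1 w.h.p. if $|x|\le3/2$, and 0 w.h.p. if $|x|\ge5/2$. For $|x|\le5/2$, clipping has a negligible effect on the means. So the conditional mean of $9\phi$ lies between $wWx^2\mathbf 1\{|x|\le3/2\}$ and $wW\min\{x^2,9\}$.

Since $\zeta$ is centred, the lower estimate gives
$$9\,\mathbb E'\phi\ge\pi\,\mathbb E[WB].$$
For the upper estimate, $\min\{x^2,9\}\le5|z|/u+\beta/32$ w.h.p., and $\mathbb E[wW]\le2\mu+I$ by (A.3). Hence
$$9\,\mathbb E\phi\le\frac{5r}u+\frac\beta{32}(2\mu+I).$$
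Now (A.2) with $\lambda=\beta/36$ yields
$$\pi\,\mathbb E[WB]\le\frac{5r}u+\frac{\beta\mu}2+\frac{CI}\beta .$$
By (E.3), $\beta\mu\le\pi\,\mathbb E[WH]$. Substituting $B=H-\tau/u$ and rearranging, we obtain
$$\pi\,\mathbb E[W\rho H]\le10r+2\pi\,\mathbb E[W\tau]+CuI/\beta .$$
Sum over $u$, and use (E.4) and (E.5):
$$\pi\,\mathbb E[\rho H;\,\rho>\rho_0]\lesssim r+\beta^{-3/2}\mathcal I.\tag{E.6}$$

**Step 5: conclusion.** By Cauchy–Schwarz, $\mathbb E_p|z|\le\rho\sqrt B+\tau$. If $\rho=\rho_0$, then $\rho\sqrt B\le\delta\beta^{-1/2}$. Otherwise $H>\beta$, so $\rho\sqrt B\le\rho\sqrt H\le\beta^{-1/2}\rho H$. Now (E.5) and (E.6) give (E.1). $\square$

## Appendix F. Proof of Theorem 2

**Step 1: one round of the ideal game.** Fix a finitely supported prior on sequences $(f_t,x_t^*)_{t\le T}$ satisfying Assumption 1, and run Framework 1. Put $y=x_t+\delta v_t$. By (2), $4z$ differs from $\langle\nabla f_t(y),y-x_t^*\rangle$ by at most $6\delta$. Convexity then gives
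$$0\le f_t(x_t)-f_t(x_t^*)\le4z+7\delta .$$
Hence $r\le\mathbb Ez+4\delta$, conditionally on the history.

Apply Lemma 2 with $\alpha=\sqrt\theta/(2C\ell^C)$, where $C\ell^C$ is the factor in Lemma 3. We have $\alpha\ge\delta$ because $C_0$ is large. Substitute Lemma 3 and absorb the term $r/2$. This gives
$$r\lesssim\theta^{-3/2}\mathcal I_t+\delta,\tag{F.1}$$
where $\mathcal I_t$ is the value of the experiment run in round $t$.

**Step 2: total information.** Draw one uniform shift $b_0\in[0,1)^d$, independent of the game. Let $Q_t^s$ be the cell of the grid $b_0+s\mathbb Z^d$ that contains $x_t^*/2$, with $x_0^*=0$. Let $O_t$ be the observation in round $t$.

Given $O_{<t}$, the pair $(b_0,Q_t^s)$ is a known translate of the pair $(b,c_s)$ of Section 2.4. By the chain rule,
$$\sum_t\mathbb E\mathcal I_t\le\sum_{s\in\mathcal S}s\sum_tI(Q_t^s;O_t\mid O_{<t},b_0)\le\sum_{s\in\mathcal S}s\,\mathrm H(Q_1^s,\dots,Q_T^s\mid b_0),$$
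where $\mathrm H$ denotes entropy.

Given $b_0$, the sequence of cells is described by listing its unit lattice steps as triples (round, coordinate, sign), followed by a stop symbol. The expected number of steps is
$$\frac1{2s}\sum_t\mathbb E\|x_t^*-x_{t-1}^*\|_1\le\frac{\sqrt d\,(1+P)}s .$$
This description is a prefix code on $2dT+1$ symbols. So the entropy is at most $(1+\sqrt d(1+P)/s)\ln(2dT+1)$, and
$$\sum_t\mathbb E\mathcal I_t\lesssim\sqrt d\,(1+P).\tag{F.2}$$
By (F.1) and (F.2), the Bayesian regret is $\lesssim\theta^{-3/2}\sqrt d\,(1+P)\lesssim(1+P)d^2/k^{3/2}$.

**Step 3: removing the prior.** A loss sequence affects the ideal game only through the numbers $f_t(x)-\min f_t$ and the laws of $g_t$ given $x_t=x$. There are finitely many pairs $(t,x)$.

Each such law is a mixture of bounded translates of the uniform law on $\frac\delta2\mathbb B$. These mixtures form a totally bounded set in total variation, as one sees by rounding the translations to a fine grid. Hence there is a finite family of admissible sequences on which every strategy attains its worst-case regret within 1.

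The regret vectors of randomized strategies on this family form a bounded convex set in a finite-dimensional space. By the minimax theorem, one strategy attains the Bayesian bound on all admissible sequences, up to an additive constant.

**Step 4: function values.** Let $\bar U$ have orthonormal columns $u_1,\dots,u_q$ whose span contains the columns of $U_t$. For $0<h\le\delta$, query $f_t$ at $y=x_t+\delta v_t$ and at the points $y+hu_j$. These $q+1\le k$ points lie in $\mathbb B$ and form a batch. By convexity,
$$0\le\frac{f_t(y+hu_j)-f_t(y)}h-\partial_{u_j}f_t(y)\le\partial_{u_j}f_t(y+hu_j)-\partial_{u_j}f_t(y).$$
The mean of the right side is at most twice the total variation distance between the laws of $y$ and $y+hu_j$. It tends to zero as $h\to0$, uniformly in $f_t$, $x_t$ and $u_j$.

Add $\delta\bar U^\top v_t'$ to the vector of difference quotients, multiply by $-1/2$, and discard $v_t,v_t'$. The added vector has a density that does not depend on $\bar U$. By continuity of translation in $L^1$, the result converges to $\bar U^\top g_t$ in total variation, again uniformly. For small enough $h$, the real and ideal regrets differ by at most 1.

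**Step 5: the other two terms.** The regret never exceeds $2T$.

For the middle term, measure $q$ random coordinates of $g_t$ as in Step 4. This gives an unbiased estimate $\hat g_t$ with $\mathbb E\|\hat g_t\|^2\le1/\theta$. Let $x_{t+1}$ be the projection of $x_t+\eta\hat g_t$ onto $(1-2\delta)\mathbb B$. The standard analysis of projected gradient descent [5] bounds the expected regret by
$$C\big((1+P)/\eta+\eta T/\theta+1\big).$$
Taking $\eta=\sqrt{\theta(1+P)/T}$ gives $C\sqrt{dT(1+P)/k}$.

Use the best of the three strategies. Additive constants are absorbed because $\Phi(k)\ge c$. $\square$

## Appendix G. Proof of Corollaries 1–2

For Corollary 1 i), give the hard losses to agent 1 and zero losses to all other agents. A single learner can simulate the whole network with $k$ queries per round and output the decision of any chosen agent. Theorem 1 applies to this learner.

For ii), the agents ignore untrusted edges. By Assumption 2, flooding over trusted edges delivers a message to every agent within $(n-1)B_0$ rounds. Put $H=nB_0$. During the first $H$ rounds, all agents play the origin while agent 1 floods a random seed.

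The agents then run $H$ interleaved copies of the strategy of Theorem 2 on the losses $f_t/n$. In each round they play the same point, query their own losses at the same batch, and flood the answers. Every agent knows the summed answers before the same copy is used again.

By the triangle inequality, each copy faces path length at most $P$. The expected regret is therefore $\lesssim nH\,\Phi(k)$.

For Corollary 2, use Framework 1 with $q=d$, so that $\theta=1$. Run the chosen experiment only with probability $k/(d+1)$, independently in each round. The information gained is multiplied by this probability, so (F.2) becomes
$$\sum_t\mathbb E\mathcal I_t\lesssim(1+P)d^{3/2}/k .$$
Inequality (F.1) and Steps 3–4 of Appendix F are unchanged. $\square$
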